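\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tm}{\widetilde{m}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Stochastic gradient descent with momentum as a sum of two
first-order recursions: a short proof of the finite-sample rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a strongly convex quadratic loss, stochastic gradient descent with
momentum (SGDM) and a large enough batch approaches a neighborhood of the
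minimizer at nearly the linear rate of the noiseless method. Tang, Liu,
Zhang and Chen proved this for every momentum weight, with explicit
constants. We give a short, self-contained proof under the same
hypotheses, and obtain half of their upper bound. We write the error as a
sum of two processes, each of which contracts in one step, as plain SGD
does. The theorem then follows from a single scalar recursion, without
bounds on matrix powers or eigenvector matrices and without nested sums.
The same two processes give the expansion of averaged SGDM on quadratic
losses, also with smaller constants.
\end{abstract}

\section{Introduction}

Consider a random convex loss $f_\xi$ on $\mR^d$ and the problem of finding
\begin{equation*}
x^*=\argmin_{x\in\mR^d} f(x),\qquad f(x)=\mE[f_\xi(x)].
\end{equation*}
At time $t$, mini-batch SGDM draws $B$ fresh independent copies
$\xi_{t1},\dots,\xi_{tB}$ of $\xi$, forms
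$g_t=B^{-1}\sum_{i=1}^B f_{\xi_{ti}}$, and sets
\begin{equation}\label{eq:sgdm}
m_{t+1}=\gamma m_t+(1-\gamma)\nabla g_t(x_t),\qquad
x_{t+1}=x_t-\alpha m_{t+1}.
\end{equation}
Its parameters are a learning rate $\alpha>0$ and a momentum weight
$\gamma\in[0,1)$. Taking $\gamma=0$ gives stochastic gradient descent
(SGD).

The mean-square analysis of SGD takes a few lines: the error contracts in
one step, and the new gradient noise is orthogonal to the past. With
momentum, the Euclidean norm of the error need not contract in one step.
The variance of the noise also grows with the error, so the two must be
bounded together. \citet[Theorem~1]{tang2023} showed that for quadratic
$f$ and large $B$, the error nevertheless decays to the noise level at a
rate governed by the spectral radius of the noiseless iteration. Their
conclusion that momentum accelerates mini-batch SGD rests on this theorem.
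This paper simplifies its proof.

\begin{enumerate}
\item We prove the theorem over its whole parameter range, including the
bound on the weighted gradient average (Theorem~\ref{thm:main}). The key
step, Lemma~\ref{lem:comp}, bounds the mean-square error of SGDM by the
solution of the scalar recursion familiar from SGD.

\item From the same argument we deduce the expansion of averaged SGDM on
quadratic losses, which is Theorem~13 of \citet{tang2023}
(Theorem~\ref{thm:ave}).
\end{enumerate}

Apart from the constants, both statements are due to \citet{tang2023}. We
do not treat their high-probability results for non-quadratic losses.

\subsection{Related Works}

The study of momentum through the two characteristic roots in each
eigendirection of the Hessian goes back to \citet{polyak1964}.
\citet{flammarion2015} used such roots to analyze noisy second-order
recursions, and \citet{can2019} and \citet{wang2020} obtained
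non-asymptotic rates by bounding powers of the transition matrix. For the
noiseless method, \citet{merkulov2023} built Lyapunov functions from that
matrix.

Several papers establish acceleration with mini-batches.
\citet{bollapragada2022} treat least squares by diagonalization and
concentration of random matrix products; see also \citet{pan2023} and
\citet{dang2024}. \citet{garg2026} combine a Schur decomposition with a
matrix recursion. They allow much smaller batches than
Theorem~\ref{thm:main} does, but assume that the noise vanishes at $x^*$
and prescribe the momentum weight. \citet{lee2026} prove a one-step
contraction for small learning rates, and accelerated rates when the
random Hessians commute. These results differ from Theorem~\ref{thm:main}
in their hypotheses and conclusions, and the original proof is the only
earlier one that we know.

Our tools are classical. Splitting a second-order recursion into two
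first-order ones is the partial fraction decomposition used for
autoregressions \citep[Chapter~2]{hamilton1994}, and it amounts to
projecting on the two eigenspaces. The separation of mean and variance is
standard, and is used for SGDM by \citet{pan2023} and \citet{garg2026}.
Our last step is the usual argument for SGD, as in \citet{moulines2011}.
Summing a recursion to expand its average is a standard step in the theory
that follows \citet{polyak1992}; see \citet{mou2020}. For momentum
methods, the resulting endpoint identity appears in
\citet{suvorikova2026}. What we add is the combination of these tools in
Lemma~\ref{lem:comp} and its use for noise that depends on the iterate.

\section{Preliminaries}\label{sec:pre}

We write $\norm{\cdot}$ for the Euclidean norm and its operator norm. The
iteration starts from a deterministic $x_1$ and from $m_1=0$; this
initialization is implicit in \citet{tang2023}. Their assumptions, in the
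quadratic case, are as follows.

\medskip
\noindent{\bf (A1).} Each $f_\xi$ is twice differentiable, and
$\Sigma=\mE[\nabla^2f_\xi(x^*)]$ has eigenvalues
$0<\kappa_1\le\dots\le\kappa_d=L$.

\smallskip
\noindent{\bf (A2).} The Hessian of $f$ is constant. (In their notation,
$\overline L=0$.)

\smallskip
\noindent{\bf (A3).} We have $\mE\norm{\nabla f_\xi(x^*)}^2\le\sigma^2$
and $\mE L_\xi^2\le L_f^2$, where
\[
L_\xi=\sup_{x\ne x^*}
\frac{\norm{\nabla f_\xi(x)-\nabla f_\xi(x^*)}}{\norm{x-x^*}}.
\]

Assumption (A3) permits differentiation under the expectation, so
$\mE\nabla f_\xi(x)=\Sigma(x-x^*)$. In particular $L_f>0$. Define the
error, the gradient noise and the weighted gradient average by
\[
e_t=x_t-x^*,\qquad
\varepsilon_t=\nabla g_t(x_t)-\Sigma e_t,\qquad
\tm_{t+1}=(1-\gamma)\sum_{j=1}^t\gamma^{t-j}\Sigma e_j,
\]
with $e_0=e_1$ and $\tm_1=0$. Since $\alpha m_t=e_{t-1}-e_t$, we have for
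$t\ge1$
\begin{align}
e_{t+1}&=\big((1+\gamma)I-\alpha(1-\gamma)\Sigma\big)e_t-\gamma e_{t-1}
-\alpha(1-\gamma)\varepsilon_t,\label{eq:e}\\
\tm_{t+1}&=\gamma\tm_t+(1-\gamma)\Sigma e_t.\label{eq:m}
\end{align}

Let $\cF_t$ be generated by the first $t-1$ batches, which determine
$e_1,\dots,e_t$. Write $\varepsilon_t=\nabla g_t(x^*)+\zeta_t$. Given
$\cF_t$, these two terms are averages of $B$ independent centered copies
of $\nabla f_\xi(x^*)$ and of $\nabla f_\xi(x_t)-\nabla f_\xi(x^*)$,
respectively. Hence $\mE[\varepsilon_t\mid\cF_t]=\mE[\zeta_t\mid\cF_t]=0$,
and (A3) gives
\begin{equation}\label{eq:noise}
\mE\norm{\varepsilon_t}^2\le\frac{2\sigma^2}{B}+2\,\mE\norm{\zeta_t}^2,
\qquad
\mE\norm{\zeta_t}^2\le\frac{L_f^2}{B}\,\mE\norm{e_t}^2.
\end{equation}
All these second moments are finite, by induction on $t$.

\section{Finite-sample Convergence Rate of the Last Iterate}

\subsection{The rate on quadratic losses}

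Without noise, \eqref{eq:sgdm} multiplies $(m_t,e_t)$ by
\[
\Gamma=\begin{pmatrix}\gamma I&(1-\gamma)\Sigma\\
-\alpha\gamma I&I-\alpha(1-\gamma)\Sigma\end{pmatrix}.
\]
Let $\lambda$ be the spectral radius of $\Gamma$, and put
\[
\Delta=\min_k\big|(1+\gamma-\alpha(1-\gamma)\kappa_k)^2-4\gamma\big|,
\qquad
M=\frac4{\sqrt\Delta}\big(2(1-\gamma)(1+\alpha L+L)+3\alpha\gamma\big).
\]

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). Let $\gamma\in[0,1)$, $\delta\in(0,1]$ and $\alpha>0$
be such that $\Delta>0$, $\alpha L<2(1+\gamma)/(1-\gamma)$ and
\begin{equation}\label{eq:batch}
16M^2\alpha^2L_f^2\le B\delta\lambda^{2(1-\delta)}(1-\lambda).
\end{equation}
Then, for every $t\ge0$,
\begin{equation}\label{eq:main}
\mE\big[\norm{\tm_{t+1}}^2+\norm{x_{t+1}-x^*}^2\big]\le
M^2\left(\frac{4\alpha^2\sigma^2}{B(1-\lambda)}
+\norm{x_1-x^*}^2\lambda^{2(1-\delta)t}\right).
\end{equation}
\end{theorem}

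Theorem~1 of \citet{tang2023} is this statement with $2M^2$ in place of
$M^2$ in \eqref{eq:main}.

\subsection{Reduction to a scalar recursion}

For SGD, squaring
$e_{t+1}=(I-\alpha\Sigma)e_t-\alpha\varepsilon_t$ gives
$\mE\norm{e_{t+1}}^2\le\lambda^2\mE\norm{e_t}^2
+\alpha^2\mE\norm{\varepsilon_t}^2$. Up to the factor $M^2$, the same
recursion controls SGDM.

\begin{lemma}\label{lem:comp}
Assume (A1)--(A3), $\Delta>0$ and $\lambda<1$. Define
\begin{equation}\label{eq:Q}
Q_1=\norm{e_1}^2,\qquad
Q_{t+1}=\lambda^2Q_t+\alpha^2\,\mE\norm{\varepsilon_t}^2.
\end{equation}
Then $\mE\big[\norm{\tm_t}^2+\norm{e_t}^2\big]\le M^2Q_t$ for every
$t\ge1$.
\end{lemma}

The reason is that each eigencoordinate of $e_t$ is a sum of two
first-order recursions driven by $\varepsilon_t$, with multipliers of
modulus at most $\lambda$. The lemma needs no bound on the size of the
noise, so it can be proved one coordinate at a time, even though the noise
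couples the coordinates. Theorem~\ref{thm:main} follows on substituting
\eqref{eq:noise} into \eqref{eq:Q}. Both proofs are given in full in
Appendix~\ref{app:last}.

\begin{remark}
The parameter $\delta$ enters only at the very end. Whenever $\Delta>0$
and $\rho=\lambda^2+2M^2\alpha^2L_f^2/B<1$, the proof gives convergence to
the noise level at rate $\rho$; see \eqref{eq:rho}.
\end{remark}

\paragraph{Comparison to the original proof.}
\citet{tang2023} unroll a recursion for the pair $(\tm_t,e_t)$. Its
driving term is a weighted average of all past noise, which is not a
martingale difference, so nested sums appear and need a separate estimate
(their Lemma~27). They bound $\norm{\Gamma^t}$ by constructing an
eigenvector matrix and its inverse and estimating their norms, with
separate cases for real and complex eigenvalues (their Lemma~20). They
then run a strong induction on a two-term bound with undetermined
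constants. In our proof the driving term is $\varepsilon_t$ itself, and
every induction passes directly from $t$ to $t+1$. Neither lemma is
needed, and one computation covers real roots, complex roots and
$\gamma=0$.

\section{Averaging and Asymptotic Normality}

For integers $0\le n_0<n$, let
$\bar x_n=(n-n_0)^{-1}\sum_{t=n_0+1}^nx_t$, and define the remainder $R_n$
by
\begin{equation}\label{eq:R}
\bar x_n-x^*=-\frac{1}{B(n-n_0)}\sum_{t=n_0+1}^n\sum_{i=1}^B
\Sigma^{-1}\nabla f_{\xi_{ti}}(x^*)+R_n .
\end{equation}

\begin{theorem}\label{thm:ave}
Assume the hypotheses of Theorem~\ref{thm:main} with $\delta<1$, and let
$C_1,C_2\ge0$ satisfy
\begin{equation}\label{eq:C}
\mE\norm{e_t}^2\le\frac{C_1\alpha^2\sigma^2}{B(1-\lambda)}
+C_2\norm{e_1}^2\lambda^{2(1-\delta)(t-1)},\qquad t\ge1.
\end{equation}
If $\lambda^{2n_0}\le(1-\lambda)/B$ and $n\ge2n_0$, then
$\mE\norm{R_n}^2\le\tilde C_1/(Bn^2)+\tilde C_2/(B^2n)$, where
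\[
\tilde C_1=
\frac{5\alpha^2L_f^2M^2C_2\norm{e_1}^2}{(1-\delta)(1-\lambda)^3}
+\frac{4\alpha^2\sigma^2M^2}{(1-\lambda)^3}
+\frac{2M^2\norm{e_1}^2}{1-\lambda},
\qquad
\tilde C_2=\frac{5\alpha^4\sigma^2L_f^2M^2C_1}{(1-\lambda)^3}.
\]
\end{theorem}

By Theorem~\ref{thm:main}, one may always take $C_1=4M^2$ and $C_2=M^2$.
Theorem~13 of \citet{tang2023} has the coefficients $40,120,4,30$ in place
of $5,4,2,5$. It also divides by $1-\delta$, so nothing is lost by
excluding $\delta=1$. The proof is in Appendix~\ref{app:ave}.

The double sum in \eqref{eq:R} has $B(n-n_0)$ i.i.d.\ centered terms, and
$B(n-n_0)\mE\norm{R_n}^2\le\tilde C_1/n+\tilde C_2/B$. The central limit
theorem and Slutsky's lemma therefore give the limit law found in
\citet{tang2023}.

\begin{corollary}
Fix the law of $f_\xi$. Let the other parameters vary subject to the
hypotheses of Theorem~\ref{thm:ave}, with $n\to\infty$ and
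$\tilde C_1/n+\tilde C_2/B\to0$. Then
\[
\sqrt{B(n-n_0)}\,(\bar x_n-x^*)\Rightarrow
\mathcal N\Big(0,\ \Sigma^{-1}\,
\mE\big[\nabla f_\xi(x^*)\nabla f_\xi(x^*)^\top\big]\,\Sigma^{-1}\Big).
\]
\end{corollary}

\section{Conclusion}

On quadratic losses, the mean-square analysis of SGDM reduces to that of
SGD once the error is split into two first-order recursions. This one step
yields both the last-iterate bound and the expansion of the average. Like
the original theorem, it requires distinct characteristic roots, and the
constant $M$ grows without bound as the roots merge.

\appendix

\section{Proofs for the last iterate}\label{app:last}

\subsection{Proof of Theorem~\ref{thm:main}}

The left side of \eqref{eq:batch} is positive, so $\lambda<1$. By
\eqref{eq:noise} and Lemma~\ref{lem:comp},
\[
Q_{t+1}\le\rho\,Q_t+\frac{2\alpha^2\sigma^2}{B},\qquad\text{where}\quad
\rho=\lambda^2+\frac{2M^2\alpha^2L_f^2}{B}.
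\]
Condition \eqref{eq:batch} says that
$\rho\le\lambda^2+\frac18\delta(1-\lambda)\lambda^{2(1-\delta)}$. This
gives $1-\rho\ge(1-\lambda)/2$. It also gives
$\rho\le\lambda^{2(1-\delta)}$, because
$\lambda^{2\delta}\le\lambda^\delta\le1-\delta(1-\lambda)$ by concavity.
Iterating the recursion and using the lemma again, we get
\begin{equation}\label{eq:rho}
\mE\big[\norm{\tm_{t+1}}^2+\norm{e_{t+1}}^2\big]\le M^2Q_{t+1}\le
M^2\left(\frac{2\alpha^2\sigma^2}{B(1-\rho)}+\rho^t\norm{e_1}^2\right),
\end{equation}
and the two bounds on $\rho$ yield \eqref{eq:main}. \qed

\subsection{Proof of Lemma~\ref{lem:comp}}\label{app:lemma}

In an orthonormal eigenbasis of $\Sigma$, both sides of the claimed
inequality are sums over the coordinates. It therefore suffices to treat
one coordinate, with eigenvalue $\kappa$. In this proof $e_t$, $\tm_t$ and
$\varepsilon_t$ denote that coordinate, and $Q_t$ is formed from them by
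\eqref{eq:Q}. The constants $\lambda$ and $M$ keep their values.

\paragraph{Splitting.}
Let $a,b\in\mathbb C$ be the eigenvalues of the corresponding $2\times2$
block $\Gamma_\kappa$ of $\Gamma$. Its trace and determinant are
\[
a+b=1+\gamma-\alpha(1-\gamma)\kappa,\qquad ab=\gamma.
\]
Thus $|a-b|\ge\sqrt\Delta$, and $\sqrt\gamma\le\lambda$ since
$|a|,|b|\le\lambda$. Put
\[
u_t=\frac{a(e_t-be_{t-1})}{a-b},\qquad
v_t=\frac{b(e_t-ae_{t-1})}{b-a},\qquad
\beta=\frac{1-\gamma}{a-b}.
\]
Equation \eqref{eq:e} reads
$e_{t+1}-be_t=a(e_t-be_{t-1})-\alpha(1-\gamma)\varepsilon_t$, and the same
holds with $a$ and $b$ exchanged. Hence
\begin{equation}\label{eq:split}
e_t=u_t+v_t,\qquad
u_{t+1}=a(u_t-\alpha\beta\varepsilon_t),\qquad
v_{t+1}=b(v_t+\alpha\beta\varepsilon_t).
\end{equation}
The entries of $\Gamma_\kappa-\gamma I$ are $0$, $(1-\gamma)\kappa$,
$-\alpha\gamma$ and $(1-\gamma)(1-\alpha\kappa)$. Their absolute values
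sum to at most $c=(1-\gamma)(1+\alpha L+L)+\alpha\gamma$, so its
eigenvalues $a-\gamma$ and $b-\gamma$ have modulus at most $c$. With
$K=M/8$ we have $c\le K\sqrt\Delta\le K|a-b|$, and therefore
\begin{equation}\label{eq:K}
\max\left\{|\beta|,\ \kappa|\beta|,\ \frac{|a-\gamma|}{|a-b|},\
\frac{|b-\gamma|}{|a-b|}\right\}\le K.
\end{equation}

\paragraph{Means.}
Take expectations in \eqref{eq:split} and \eqref{eq:m}. Starting from
$e_0=e_1$ and $\tm_1=0$, induction gives (with $0^0=1$)
\[
\mE u_t=a^{t-1}\frac{a-\gamma}{a-b}\,e_1,\qquad
\mE v_t=b^{t-1}\frac{b-\gamma}{b-a}\,e_1,\qquad
\mE\tm_t=\kappa\beta\,(a^{t-1}-b^{t-1})\,e_1.
\]
For the last formula, the inductive step is
$\gamma z^{t-1}+z^{t-1}(z-\gamma)=z^t$ at $z=a,b$. By \eqref{eq:K}, both
$|\mE e_t|$ and $|\mE\tm_t|$ are at most $2K\lambda^{t-1}|e_1|$.

\paragraph{Variances.}
Write $\sd(X)=(\mE|X-\mE X|^2)^{1/2}$, which satisfies the triangle
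inequality. Define $s_t\ge0$ by $s_1=0$ and
$s_{t+1}^2=\lambda^2s_t^2+\alpha^2\mE\varepsilon_t^2$, so that
$Q_t=\lambda^{2(t-1)}e_1^2+s_t^2$. Since $u_t$ is $\cF_t$-measurable and
$\mE[\varepsilon_t\mid\cF_t]=0$, \eqref{eq:split} gives
\[
\sd(u_{t+1})^2\le
\lambda^2\big(\sd(u_t)^2+|\beta|^2\alpha^2\,\mE\varepsilon_t^2\big),
\]
and likewise for $v_t$. By induction,
\begin{equation}\label{eq:sd}
\sd(u_t),\ \sd(v_t)\le|\beta|\lambda s_t,\qquad\text{so}\qquad
\sd(e_t)\le2|\beta|\lambda s_t\le2Ks_t.
\end{equation}
We also have $\sd(\tm_t)\le4Ks_t$. This is clear for $t=1$. If it holds
for $t$, then by \eqref{eq:m}, \eqref{eq:sd} and $\kappa|\beta|\le K$,
\[
\sd(\tm_{t+1})\le2K\big(2\gamma+(1-\gamma)\lambda\big)s_t
\le4K\lambda s_t\le4Ks_{t+1},
\]
where we used $2\gamma\le(1+\gamma)\sqrt\gamma\le(1+\gamma)\lambda$.

Adding the squared means and the variances, we conclude that
\[
\mE[\tm_t^2+e_t^2]\le8K^2\lambda^{2(t-1)}e_1^2+20K^2s_t^2\le M^2Q_t .
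\]
This proves the lemma. \qed

\section{Proof for the averaged iterate}\label{app:ave}

\subsection{Proof of Theorem~\ref{thm:ave}}

We first continue in the single coordinate of Appendix~\ref{app:lemma}.
Set
\[
T_t=\frac{u_t}{1-a}+\frac{v_t}{1-b},\qquad
H=\frac{2K}{1-\lambda}=\frac{M}{4(1-\lambda)}.
\]
The formulas for the means, \eqref{eq:K} and \eqref{eq:sd} show that
$\mE|u_t|^2$ and $\mE|v_t|^2$ are at most $K^2Q_t$. Thus
$\mE|T_t|^2\le H^2Q_t$. Since $(1-a)(1-b)=\alpha(1-\gamma)\kappa$, we have
\[
\frac1\kappa=\alpha\beta\left(\frac a{1-a}-\frac b{1-b}\right).
\]
It follows that $1/\kappa\le\alpha H$ and, by \eqref{eq:split}, that
$T_t-T_{t+1}=e_t+\varepsilon_t/\kappa$.

Now collect the coordinates into vectors. These three facts become
\[
\mE\norm{T_t}^2\le H^2Q_t,\qquad \norm{\Sigma^{-1}}\le\alpha H,\qquad
T_t-T_{t+1}=e_t+\Sigma^{-1}\nabla g_t(x^*)+\Sigma^{-1}\zeta_t.
\]
Summing the last identity over $n_0<t\le n$ gives
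\[
(n-n_0)R_n=T_{n_0+1}-T_{n+1}-\Sigma^{-1}\sum_{t=n_0+1}^n\zeta_t.
\]
The $\zeta_t$ are martingale differences, hence orthogonal. With
$D=\alpha^2\sum_{t=1}^n\mE\norm{\zeta_t}^2$, we obtain
\[
(n-n_0)^2\,\mE\norm{R_n}^2\le3H^2\,(Q_{n_0+1}+Q_{n+1}+D).
\]
By \eqref{eq:Q} and \eqref{eq:noise}, each of $Q_{n_0+1}$ and $Q_{n+1}$ is
at most
\[
\lambda^{2n_0}\norm{e_1}^2+\frac{2\alpha^2\sigma^2}{B(1-\lambda)}+2D.
\]
Since $n-n_0\ge n/2$, $12H^2\le M^2/(1-\lambda)^2$ and
$\lambda^{2n_0}\le(1-\lambda)/B$, this yields
\begin{equation}\label{eq:Rbound}
\mE\norm{R_n}^2\le\frac{M^2}{(1-\lambda)^2n^2}
\left(\frac{2(1-\lambda)\norm{e_1}^2}{B}
+\frac{4\alpha^2\sigma^2}{B(1-\lambda)}+5D\right).
\end{equation}
Finally, \eqref{eq:noise}, \eqref{eq:C} and
$1-\lambda^{2(1-\delta)}\ge(1-\delta)(1-\lambda)$ give
\[
D\le\frac{\alpha^2L_f^2}{B}
\left(\frac{nC_1\alpha^2\sigma^2}{B(1-\lambda)}
+\frac{C_2\norm{e_1}^2}{(1-\delta)(1-\lambda)}\right).
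\]
Substituting this into \eqref{eq:Rbound} gives the stated values of
$\tilde C_1$ and $\tilde C_2$. \qed

\end{document}
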